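# Outliers and the Price of Group Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual way to protect every group of $k$ individuals is to run an $\epsilon/k$-differentially private algorithm, which multiplies the cost of privacy by $k$. Lui and Pass avoid this cost by giving group protection to outliers only. We show that when there are no outlier subpopulations, *all* groups can be protected at a lower cost.

Call a statistical model *outlier-free* if the difference between two of its distributions is never concentrated on a small subpopulation. We determine the worst-case sample complexity of learning such a model with group privacy, up to logarithmic factors, in terms of the group size, the dimension $d$, the accuracy and $\epsilon$. For constant accuracy and $\epsilon$, it is $\tilde\Theta(k^{2/3}d+k\sqrt d)$. For models with outliers it is $\Theta(kd)$.

We also prove a black-box theorem. If no subpopulation is an outlier from the viewpoint of a differentially private algorithm, then an individual privacy parameter of about $1/\sqrt k$ suffices to protect all groups of size $k$. Our privacy guarantees hold for all data sets.

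## 1 Introduction

Many secrets are shared by several people, such as a family's diagnosis or a team's salaries. Differential privacy [DMNS06] hides any one record, and *group differential privacy* hides any $k$ records at once. The standard way to obtain the latter is to divide the privacy parameter by $k$. For example, learning an unknown member of a set of $e^d$ distributions takes $O(d)$ records with differential privacy [BKSW19], and so it takes $O(kd)$ records with group privacy.

This factor of $k$ led Lui and Pass [LP15] to introduce *outlier privacy*. It reserves the stronger protection for records that the algorithm can tell apart from nearly all others. Their algorithms release histograms, and their notion does not compose. They also observe that their definition classifies records as outliers very readily, and they leave open what can be done with a definition based on approximate blending.

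**Protecting Every Group.** We return to the goal that they set aside, namely full group privacy without the factor of $k$. Outliers will appear in our accuracy guarantees, and the privacy definition will be the standard one.

**Example 1** (Two Surveys)**.** One survey estimates the rate of a disease in each of $d$ equally large departments. All the evidence about a department comes from its $n/d$ members. If they must be hidden as a group, nothing can be learned about it, so the survey needs $n=\Omega(kd)$ records.

A second survey fits a logistic regression with $d$ Gaussian features. Each record says a little about every weight, and no small subpopulation is the only source of evidence about any of them. Dividing $\epsilon$ by $k$ treats the two surveys alike. We will see that the second is much cheaper.

**Two Definitions of Outlier Subpopulations.** In high dimensions every record may be far from every other. We therefore ask whether a *set* of records stands out, and we do so in two ways.

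- A *model* is outlier-free if the Hellinger distance between any two of its members is at most a constant times their total variation distance. This can fail only if much of the difference between two members lies in a small subpopulation (Proposition 3).
- A population is outlier-free *with respect to an algorithm* if the algorithm can barely distinguish a random member of any sizable subpopulation from a random member of the population. This follows the idea of [LP15] that the algorithm should determine who is an outlier.

### 1.1 Our Results

**A Two-Thirds Law for Outlier-Free Models.** Suppose we must learn a model of at most $e^d$ distributions to total variation error $\alpha$, with $(k,\epsilon,\delta)$-group privacy and polynomially small $\delta$. Our main result (Theorems 6 and 9) is that the hardest outlier-free model needs

$$
\tilde\Theta\left(\frac d{\alpha^2}+\min\left\{\frac{kd}{\alpha\epsilon},\ \ \frac{k^{2/3}d}{(\alpha\epsilon)^{4/3}}+\frac{k\sqrt d}{\alpha\epsilon^{3/2}}\right\}\right)
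$$

records. The tilde hides powers of $\log(kd/\alpha\epsilon\delta)$. The first entry of the minimum is the known upper bound from [BKSW19]. For constant $\alpha$ and $\epsilon$, the situation is as follows.

| Groups protected | Models | Records |
|---|---|---|
| One fixed partition | All | $\tilde O(\sqrt k\,d+k)$, by [GKK+23, BKSW19] |
| All groups | Outlier-free | $\tilde\Theta(k^{2/3}d+k\sqrt d)$, this paper |
| All groups | All | $\Theta(kd)$, by [BKSW19] and Proposition 8 |

The upper bound starts from an estimator that tolerates $R\gg k$ corrupted records. We smooth it so that $k$ corruptions move it by only an $O(\sqrt{k/R})$ fraction of its error. The lower bound uses a Euclidean section of $\ell_1$ to show that this square root cannot be improved.

**A Black-Box Theorem for Outlier-Free Algorithms.** Let $\mathcal A$ be any differentially private algorithm, for any task, with privacy parameter $\epsilon_0$. Suppose that subpopulations blend with the population at level $\lambda$. Theorem 11 shows that, up to logarithmic factors,

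$$\epsilon_0\sqrt k+\lambda k\ll1$$

suffices for group privacy with constant $\epsilon$. Specifically, there is a group private algorithm that uses only $\tilde O(k)$ additional records and has essentially the same output distribution as $\mathcal A$. For noisy gradient descent with well-spread gradients in $\mathbb R^d$, the noise must then grow by a factor of $\tilde O(\sqrt k+k/\sqrt d)$ instead of $k$.

**Comparison to Related Work.** For a given mechanism such as the Gaussian mechanism, the linear group privacy bound is tight [BS16]. Sharper accounting is known for subsampled mechanisms [JLYX24].

The closest general result is due to Ghazi et al. [GKK+23]. They obtain a $\sqrt k$ overhead for *user-level* privacy, which protects the blocks of one fixed partition. Their argument takes a union bound over the blocks. Taken over all $\binom nk$ groups, it gives back the factor $k$. Our Lemma 13 avoids this loss. Theorem 9 shows that their exponent is in general unattainable for all groups, even in outlier-free models.

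Iverson et al. [IKMS26], using an estimator of Chen et al. [CDMM26], study how far an optimal estimator of a Gaussian mean must move when $k$ records of a typical sample change. The answer is $\tilde\Theta((k+\sqrt{kd})/n)$. The efficient estimator of [CDMM26] achieves the weaker bound $\tilde O\big(k/n+(k/n)^{1/2}(d/n)^{1/4}\big)$. We obtain this second expression for every outlier-free model, and in that generality the resulting sample complexity is information-theoretically optimal.

The conversions from robustness to privacy in [AUZ23, HKMN23] are based on the exponential mechanism, and their privacy loss is linear in the group size. We credit further tools where we use them.

**Some Remarks on the Results.** We achieve ordinary group differential privacy, so our guarantees compose. Independence of the records is used only for accuracy.

Our algorithms are not efficient in general. The first enumerates the model, and the second enumerates subsets of the data.

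**Possible Future Directions.** Our bounds match when the ratio between the Hellinger and total variation distances is bounded by a constant. We do not know the optimal dependence on this ratio. It would also be useful to implement the black-box theorem in polynomial time for natural algorithms.

## 2 Group Privacy in Outlier-Free Models

A *data set* is a multiset of records from a universe $X$, and its size $n$ is public. For data sets of the same size, $\mathrm{dist}(D,D')$ is the number of records that must be replaced to turn $D$ into $D'$. The removal of records, as in [LP15], reduces to this case by padding short inputs and subsampling long ones.

We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for all events $E$, and likewise with $Y$ and $Y'$ exchanged. This relation is preserved by mixtures and post-processing. A chain of $r$ such relations gives $\approx_{r\epsilon,\,re^{r\epsilon}\delta}$. Logarithms are natural, and $\epsilon,\delta,\alpha,\beta\in(0,1]$.

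**Definition 1** (group privacy)**.** An algorithm $\mathcal M$ is *$(k,\epsilon,\delta)$-group private* if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ whenever $\mathrm{dist}(D,D')\le k$. The case $k=1$ is $(\epsilon,\delta)$-differential privacy.

A *model* $\mathcal P$ is a set of distributions on $X$. For distributions with densities $p$ and $q$, let

$$\mathrm{TV}(P,Q)=\tfrac12\|p-q\|_1,\qquad H(P,Q)=\|\sqrt p-\sqrt q\|_2 .$$

We always have $\mathrm{TV}\le H$. An algorithm *$(\alpha,\beta)$-learns* $\mathcal P$ if, for every $P\in\mathcal P$ and $D\sim P^n$, its output is within total variation distance $\alpha$ of $P$ with probability at least $1-\beta$.

**Definition 2** (outlier-free model)**.** A model $\mathcal P$ is *$\Gamma$-outlier-free* if $H(P,Q)\le\Gamma\cdot\mathrm{TV}(P,Q)$ for all $P,Q\in\mathcal P$.

The next proposition explains the name.

**Proposition 3.** *Let $P\ne Q$ and $w>0$.*

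1. *If $P$ and $Q$ agree outside a set $E$ with $(P+Q)(E)\le w$, then $H\ge\sqrt{2/w}\cdot\mathrm{TV}$.*
2. *If every set $E$ with $(P+Q)(E)\le w$ satisfies $\int_E(\sqrt p-\sqrt q)^2\le H^2/2$, then $H\le4\,\mathrm{TV}/\sqrt w$.*

*Proof.* For the first part, Cauchy–Schwarz gives $2\mathrm{TV}=\int_E|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)\le H\sqrt{2w}$.

For the second, let $E$ be the set where $(\sqrt p-\sqrt q)^2>(H^2/w)(p+q)$. Then $(P+Q)(E)\le w$. Outside $E$ we have $(\sqrt p-\sqrt q)^2\le(H/\sqrt w)|p-q|$. Integrating gives $H^2/2\le2H\cdot\mathrm{TV}/\sqrt w$. □

The family of all Gaussians, with arbitrary mean and covariance, is $O(1)$-outlier-free by the total variation estimates in [AAL23]. So is logistic regression with standard Gaussian features and weights of bounded norm. There, both distances are comparable to the Euclidean distance between the weights.

### 2.1 Smoothing a Robust Estimator

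Let $\mathcal V$ be a finite set of candidates in a Euclidean space. Suppose that each candidate has a score $s(v,D)\ge0$, and that the following hold for some $R,\rho>0$.

- **(S1)** $|s(v,D)-s(v,D')|\le\mathrm{dist}(D,D')$ for all $v,D,D'$.
- **(S2)** For every $D$, any two candidates with score at most $2R$ are within distance $\rho$.

Let $s(D)=\min_vs(v,D)$ and $\mathcal V_D=\{v:s(v,D)\le R\}$. Define

$$F_D(y)=\max_{v\in\mathcal V_D}\Big(\|y-v\|^2-\frac{4\rho^2}R\,s(v,D)\Big),\qquad T(D)=\arg\min_yF_D(y).$$

If $\mathcal V_D$ is empty, set $T(D)=0$. Otherwise $F_D(y)-\|y\|^2$ is convex, so the minimizer is unique. It lies in the convex hull of $\mathcal V_D$, because projecting onto the hull decreases every term. This construction is a local version of the idea behind Minty's extension theorem for $1/2$-Hölder maps into Hilbert space [Min70].

**Lemma 4.** *If $\mathrm{dist}(D,D')\le k\le R/2$ and $s(D),s(D')\le R/4$, then $\|T(D)-T(D')\|\le2\rho\sqrt{k/R}$.*

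*Proof.* Every candidate in $\mathcal V_D\cup\mathcal V_{D'}$ has score at most $2R$ on $D$. By (S2), the convex hull $W$ of these candidates has diameter at most $\rho$.

Let $y\in W$. A candidate of minimum score shows that $F_D(y)\ge-\rho^2$. A candidate with score above $R/2$ contributes less than $\rho^2-2\rho^2=-\rho^2$. Hence the maximum defining $F_D(y)$ is attained at some $v$ with $s(v,D)\le R/2$.

By (S1), this $v$ belongs to $\mathcal V_{D'}$, and $F_{D'}(y)\ge F_D(y)-4\rho^2k/R$. By symmetry, $|F_D-F_{D'}|\le4\rho^2k/R$ on $W$.

Write $T=T(D)$ and $T'=T(D')$. Both lie in $W$. Strong convexity gives

$$F_D(T')\ge F_D(T)+\|T-T'\|^2,\qquad F_{D'}(T)\ge F_{D'}(T')+\|T-T'\|^2.$$

Adding these inequalities yields $2\|T-T'\|^2\le8\rho^2k/R$. □

We now release $T(D)$ using propose-test-release [DL09].

**Example 2** (Group Private Release of the Smoothed Estimator)**.** Let $L=\log(2/\beta\delta)$, and suppose that $R\ge64kL/\epsilon$. On input $D$, the algorithm $\mathcal M$ outputs $\bot$ if $s(D)+Lap(2k/\epsilon)>R/16$. Otherwise it outputs $T(D)+N(0,\sigma^2I)$, where

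$$\sigma=\frac{4\rho}\epsilon\sqrt{\frac{2kL}R}.$$

**Theorem 5.** *This algorithm is $(k,\epsilon,\delta)$-group private. If some candidate $v$ has $s(v,D)\le R/32$, then $\|T(D)-v\|\le\rho$, and the output is $\bot$ with probability at most $\beta$.*

*Proof.* Let $\mathrm{dist}(D,D')\le k$, and note that $k\le R/8$. If both $s(D)$ and $s(D')$ exceed $R/8$, then each input passes the test with probability at most $e^{-\epsilon R/32k}\le\delta$. Hence $\mathcal M(D)\approx_{0,\delta}\mathcal M(D')$.

Otherwise both scores are at most $R/4$. The two noisy scores are then $(\epsilon/2,0)$-close. By Lemma 4 and the analysis of the Gaussian mechanism [DR14, Theorem A.1], the two noisy vectors are $(\epsilon/2,\delta)$-close. Privacy follows by composition.

The distance bound follows from (S2), since $T(D)$ lies in the convex hull of $\mathcal V_D$. When $s(D)\le R/32$, the test fails with probability at most $e^{-\epsilon R/64k}\le\beta$. □

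**Remark.** Theorem 5 applies to any robust estimator $f$ with finite range. Call $D^*$ good if no $4R$ replacements move $f(D^*)$ by more than $\rho$. Take as candidates the values of $f$ on good data sets. Let $s(v,D)$ be the distance from $D$ to the nearest good $D^*$ with $f(D^*)=v$. Then (S1) and (S2) hold.

### 2.2 Learning Any Outlier-Free Model

We use the scores of Yatracos [Yat85], and we add the noise to the square root of the density.

**Example 3** (Group Private Learner)**.** Let $\mathcal P$ be a finite $\Gamma$-outlier-free model, and let $\bar d=\log(e|\mathcal P|/\beta)$. The candidates are the vectors $\sqrt p$, for $P\in\mathcal P$, in the subspace of $L_2$ that they span. Let $\mathcal E$ consist of the sets $\{p>q\}$ for $P,Q\in\mathcal P$, and put

$$s(\sqrt p,D)=\max_{E\in\mathcal E}\big|\,|D\cap E|-nP(E)\big|,\qquad R=64\Big(\sqrt{n\bar d}+\frac{kL}\epsilon\Big),\qquad\rho=\frac{4\Gamma R}n .$$

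The algorithm runs Example 2. If the result is a vector, it outputs the member $\hat P\in\mathcal P$ whose candidate is nearest to that vector.

**Theorem 6.** *This algorithm is $(k,\epsilon,\delta)$-group private. Suppose that the records are drawn independently from a distribution within total variation distance $1/\sqrt n$ of some $P\in\mathcal P$. Suppose also that, for a sufficiently large absolute constant $C$,*

$$n\ge C\left(\frac{\Gamma^2\bar d}{\alpha^2}+\frac{\Gamma^{4/3}(kL)^{2/3}\,\bar d}{(\alpha\epsilon)^{4/3}}+\frac{\Gamma kL\sqrt{\bar d}}{\alpha\epsilon^{3/2}}\right).$$

*Then $\mathrm{TV}(\hat P,P)\le H(\hat P,P)\le\alpha$ with probability at least $1-3\beta$.*

*Proof.* Property (S1) is immediate. If two members of $\mathcal P$ have scores at most $2R$, then the set on which one density exceeds the other shows that their total variation distance is at most $4R/n$. Their Hellinger distance is thus at most $\rho$, which is (S2). Privacy follows from Theorem 5.

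By Hoeffding's inequality and a union bound over $\mathcal E$, with probability at least $1-\beta$,

$$s(\sqrt p,D)\le\sqrt n+\sqrt{n\bar d}\le R/32 .$$

In that case, except with probability $\beta$, Example 2 returns $Y=T(D)+\sigma g$, where $g$ is a standard Gaussian vector and $\|T(D)-\sqrt p\|\le\rho$. Except with a further probability $|\mathcal P|e^{-\bar d}\le\beta$, every $Q\in\mathcal P$ satisfies

$$\langle g,\sqrt q-\sqrt p\rangle\le\sqrt{2\bar d}\,\|\sqrt q-\sqrt p\| .$$

Let $u=\sqrt{\hat p}-\sqrt p$. Since $\sqrt{\hat p}$ is at least as close to $Y$ as $\sqrt p$ is,

$$\|u\|^2\le2\langle Y-\sqrt p,u\rangle\le2\big(\rho+\sigma\sqrt{2\bar d}\big)\|u\|.$$

Therefore

$$H(\hat P,P)=O\left(\frac{\Gamma R}n+\frac{\Gamma\sqrt{kLR\bar d}}{\epsilon n}\right).$$

Substituting the value of $R$ shows that this is at most $\alpha$ under the stated condition. □

The slack of $1/\sqrt n$ lets us replace an infinite model by a finite cover. For the usual models with bounded parameters, $\bar d$ is then the number of parameters up to a logarithmic factor.

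### 2.3 Models with Outliers

Both of our lower bounds use the following observation.

**Lemma 7.** *Let $\mathcal M$ be $(k,\epsilon,\delta)$-group private, and let $D,D'$ be jointly distributed data sets. For every event $E$,*

$$\Pr[\mathcal M(D')\in E]\le e^2\Pr[\mathcal M(D)\in E]+\frac{2e^2\delta}\epsilon+\frac\epsilon k\,\mathbb E\,\mathrm{dist}(D,D').$$

*Proof.* By Markov's inequality, the last term bounds the probability that the distance exceeds $k/\epsilon$. Otherwise, chain at most $\lceil1/\epsilon\rceil\le2/\epsilon$ applications of group privacy. □

The standard private version of Assouad's argument [ASZ21] now confirms the first half of Example 1.

**Proposition 8.** *Let $\alpha,\beta\le1/100$ and $\delta\le\epsilon/100$. There is a model of size $2^d$ that cannot be $(\alpha,\beta)$-learned with $(k,\epsilon,\delta)$-group privacy unless $n=\Omega(kd/\alpha\epsilon)$.*

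*Proof.* Let $a=100\alpha$. For $\theta\in\{\pm a\}^d$, let $P_\theta(j,b)=(1+b\theta_j)/2d$ on $[d]\times\{\pm1\}$. Changing one coordinate of $\theta$ changes the distribution by $a/d$ in total variation, and these changes add up.

Round the learner's output to the nearest $P_{\hat\theta}$. For uniform $\theta$ and $j$, the probability $p$ that $\hat\theta_j\ne\theta_j$ is at most $2\alpha/a+\beta\le0.03$. Applying Lemma 7 to $\theta$ and its $j$-th neighbor, and averaging, gives

$$1-p\le e^2p+2e^2\delta/\epsilon+\epsilon na/kd.$$

Hence $n\ge kd/(2a\epsilon)$. □

### 2.4 A Matching Lower Bound for Outlier-Free Models

**Theorem 9.** *There are absolute constants $\Gamma_0,C,c>0$ with the following property. Let $k,d\ge1$ be integers, let $\alpha\le c$, let $Z=kd/\alpha\epsilon$, and let $\delta\le Z^{-C}$. There is a $\Gamma_0$-outlier-free model $\mathcal P$ with $\log|\mathcal P|=O(d\log Z)$ such that every $(k,\epsilon,\delta)$-group private algorithm that $(\alpha,c)$-learns $\mathcal P$ needs*

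$$n=\Omega\left(\frac d{\alpha^2}+\frac1{\log^2Z}\min\left\{\frac{kd}{\alpha\epsilon},\ \frac{k^{2/3}d}{(\alpha\epsilon)^{4/3}}+\frac{k\sqrt d}{\alpha\epsilon^{3/2}}\right\}\right).$$

The model is a family of histograms in which any two members differ on a constant fraction of the bins. Redrawing the contents of a bin changes only about the square root of its number of records. A group of size $k$ can therefore redraw many bins at once, and the algorithm learns little from all those bins together. The term with $\epsilon^{3/2}$ comes from adding as much extra fluctuation to the bins as the algorithm is forced to tolerate.

The proof adapts the fingerprinting and score methods [BUV14, CWZ23]. Resampling blocks of records also appears in [IKMS26]. Euclidean sections of $\ell_1$ are a classical obstruction to Lipschitz extension [JLS86]. We use two published results.

- **Kashin's theorem** [Kas77]. There is a constant $c_0\in(0,1]$ such that for every $d$, with $N=2d$, some $N\times d$ matrix $U$ with orthonormal columns satisfies $\|Ux\|_1\ge c_0\sqrt N\|x\|_2$ for all $x$.
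- **The van Trees inequality** [GL95]. Let $\theta\in[-a,a]^d$ have density $\prod_ia^{-1}\cos^2(\pi\theta_i/2a)$. Let $Y\in\mathbb R^d$ take finitely many values, with positive probabilities $p_\theta(y)$ that are continuously differentiable in $\theta$. Put $\mathcal I(\theta)=\mathbb E_\theta\|\nabla_\theta\log p_\theta(Y)\|^2$. Then $\mathbb E\|Y-\theta\|^2\ge d^2/(\mathbb E\,\mathcal I(\theta)+\pi^2d/a^2)$.

*Proof of Theorem 9.* We may assume that $n\le Z^2$, since otherwise the conclusion holds.

**The model.** Let $a=120\alpha/c_0$. For small $c$, we have $a\le c_0/4$. Let $h$ clip a real number to $[-1/2,1/2]$. For $\theta\in[-a,a]^d$ and $z=U\theta$, define

$$P_\theta(j,b)=\frac{1+b\,h(z_j)}{2N},\qquad(j,b)\in[N]\times\{\pm1\}.$$

We call $j$ the bin of the record. Since $\|z\|^2\le a^2d$, at most $2a^2N$ coordinates of $z$ are clipped.

Given $\theta$ and $\theta'$, the coordinates clipped for either of them contribute at most $2a\sqrt N\|\theta-\theta'\|$ to $\|z-z'\|_1$, by Cauchy–Schwarz. Kashin's inequality therefore gives

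$$\mathrm{TV}(P_\theta,P_{\theta'})=\frac{\|h(z)-h(z')\|_1}{2N}\ge\frac{c_0\|\theta-\theta'\|}{4\sqrt N}.\tag{1}$$

The function $\sqrt{1+x}$ is $2^{-1/2}$-Lipschitz on $[-1/2,1/2]$, so $H(P_\theta,P_{\theta'})\le\|\theta-\theta'\|/\sqrt{2N}$. The family is thus $(3/c_0)$-outlier-free. Let $\mathcal P$ consist of its members with $\theta\in Z^{-3}\mathbb Z^d$.

Given a learner, let $Y$ be the grid point for which $P_Y$ is nearest to the output in total variation. If the output is $\bot$, let $Y=0$.

**Perturbing the data.** Let $\eta=k/(500\epsilon n)$. Draw $\theta$ from the van Trees prior, and draw $w_1,\dots,w_N\sim Lap(\eta)$ independently. Give the learner $n$ records sampled as from $P_\theta$, but with $z_j+w_j$ in place of $z_j$.

Let $\theta^*$ be $\theta$ rounded toward zero to the grid, so that $\mathrm{TV}(P_\theta,P_{\theta^*})\le Z^{-3}\le\alpha$. The perturbed sample can be coupled with a sample from $P_{\theta^*}$ at expected distance at most $n(Z^{-3}+\eta/2)$. By Lemma 7, the output is within $\alpha$ of $P_{\theta^*}$ except with probability

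$$e^2c+2e^2\delta/\epsilon+1/Z+1/1000\le1/400.$$

When it is, $\mathrm{TV}(P_Y,P_\theta)\le3\alpha$, and (1) gives $\|Y-\theta\|^2\le a^2d/50$.

Let $\Lambda=C\log Z$ and $m=\Lambda(1+n/N)$. The bin sizes $n_1,\dots,n_N$ are independent of $(\theta,w)$. By a Chernoff bound, they are all at most $m$ with probability at least $1/2$. We can therefore fix bin sizes $n_j\le m$ for which the conditional failure probability is at most $1/200$. We condition on them from now on.

Since $\|Y-\theta\|^2\le4a^2d$ always, we have $\mathbb E\|Y-\theta\|^2\le a^2d/25$. By the van Trees inequality, some $\theta$ satisfies

$$\mathcal I(\theta)\ge15d/a^2.\tag{2}$$

Fix this $\theta$. The required regularity follows from the description in the next step.

**The scores.** Let $B_j$ be the number of records $(j,+1)$. These counts are independent, and they determine the data set. The probability mass function of $B_j$ is a binomial one averaged over $w_j$. It is positive and continuously differentiable in $z_j$. Let $S_j$ be the derivative of its logarithm with respect to $z_j$, evaluated at $B_j$. Then $\mathbb ES_j=0$.

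We can differentiate either the Laplace density or the binomial probability. The first choice gives $|S_j|\le1/\eta$. The second expresses $S_j$ as a conditional expectation of the binomial score times $h'$, which gives $\mathbb ES_j^2\le4n_j/3$. Hence, with $\gamma=\eta+m^{-1/2}$,

$$\mathbb ES_j^2\le6/\gamma^2 .$$

Since $\nabla_\theta\log p_\theta(Y)=U^{\mathsf T}\,\mathbb E[S\mid Y]$, we have

$$\mathcal I(\theta)\le\mathbb E\big\|\mathbb E[S\mid Y]\big\|^2.\tag{3}$$

The right side is at most $4n/3$. With (2), this gives $n=\Omega(d/\alpha^2)$. It also gives $n\ge N$, so $m\le\Lambda n/d$.

**The information in a block of bins.** By the Laplace tail bound and Hoeffding's inequality, $B_j$ is within $\gamma m\Lambda/2$ of $n_j(1+h(z_j))/2$ except with probability $3e^{-\Lambda}$. Replacing $B_j$ by an independent copy therefore changes at most

$$t=\gamma m\Lambda$$

records, except with probability $6e^{-\Lambda}$.

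Let $J\subseteq[N]$ satisfy $|J|t\le rk$ for a positive integer $r\le1/\epsilon$. Let $Y'$ be the result of running the learner after the counts in $J$ are replaced by independent copies. Then $Y'$ has the distribution of $Y$ and is independent of $S_J$. Group privacy gives

$$(S_J,Y)\approx_{r\epsilon,\delta'}(S_J,Y'),\qquad\delta'=3\delta/\epsilon+6Ne^{-\Lambda}.$$

Put $v(y)=\mathbb E[S_J\mid Y=y]$ and $V_J=\mathbb E\|v(Y)\|^2=\mathbb E\langle v(Y),S_J\rangle$. The variable $\langle v(Y'),S_J\rangle$ has mean zero and second moment at most $6V_J/\gamma^2$. Both inner products are at most $|J|/\eta^2$ in absolute value. Comparing their positive and negative parts separately, we get

$$V_J\le(e^{r\epsilon}-1)\sqrt{6V_J}/\gamma+2\delta'|J|/\eta^2 .$$

Since $e^{r\epsilon}-1\le2r\epsilon$, it follows that

$$V_J\le24(r\epsilon/\gamma)^2+4\delta'|J|/\eta^2.\tag{4}$$

For any partition of $[N]$ into blocks, the right side of (3) equals $\sum_JV_J$. The last terms in (4) sum to $4\delta'N/\eta^2$. This is at most $1$ for large $C$, because $1/\eta\le500Z^2$.

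**Case 1: $t>k$.** Use blocks of one bin, with $r=\lceil t/k\rceil\le2t/k$. If $r>1/\epsilon$, then (4) still holds, because $V_J\le6/\gamma^2$. By (2)–(4),

$$15d/a^2\le96N(\epsilon m\Lambda/k)^2+1.$$

Thus $m\Lambda=\Omega(k/\alpha\epsilon)$, and so $n=\Omega(kd/\alpha\epsilon\Lambda^2)$.

**Case 2: $t\le k$.** Use blocks of at most $\lfloor k/t\rfloor$ bins, with $r=1$. For large $C$ we have $Nt\ge\eta n\Lambda^2\ge k$, so $3Nt/k$ blocks suffice. By (2)–(4),

$$15d/a^2\le72N\epsilon^2m\Lambda/(k\gamma)+1.$$

Thus $m\Lambda=\Omega(k\gamma/(\alpha\epsilon)^2)$. Using $\gamma\ge m^{-1/2}$ and $\gamma\ge\eta$ in turn, together with $m\le\Lambda n/d$, we obtain

$$n=\Omega\left(\frac{k^{2/3}d}{(\alpha\epsilon)^{4/3}\Lambda^{5/3}}\right)\qquad\text{and}\qquad n=\Omega\left(\frac{k\sqrt d}{\alpha\epsilon^{3/2}\Lambda}\right).$$

In either case the theorem follows. □

## 3 Simultaneously Protecting All Groups with a Differentially Private Algorithm

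In this section, the task is arbitrary and outliers are defined by the algorithm. Let $\mathcal A$ take data sets of size $n$. We assume that its output distributions have jointly measurable densities with respect to a common measure.

Given a data set $D_0$ of size $n-1$ and a distribution $Q$, write $\mathcal A(D_0,Q)$ for the output when the last record is drawn from $Q$. We use the same notation with several random records. For a set $E$ with $P(E)>0$, the *subpopulation* $P_E$ is $P$ conditioned on $E$.

**Definition 10** (outlier-free with respect to an algorithm)**.** A distribution $P$ is *$(\lambda,\delta_0)$-outlier-free w.r.t. $\mathcal A$* if, for every $D_0$ and every subpopulation $P_E$,

$$\mathcal A(D_0,P_E)\approx_{\lambda\log(e/P(E)),\ \delta_0}\mathcal A(D_0,P).$$

The blending of [GHLP12] and the equivalence of [LP15] compare two fixed records in the same way. Averaging over a subpopulation can make $\lambda$ much smaller than the privacy parameter of $\mathcal A$, even when typical pairs of records do not blend at level $\lambda$.

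**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $K=\lceil16(k/\epsilon)\log(2/\beta\delta)\rceil$, and let $\mathcal A$ be $(\epsilon_0,\delta_0)$-differentially private on $n$ records. Suppose that*

$$\epsilon_0\sqrt{K\log(2/\delta)}+\lambda K\log(n+K)\le c\epsilon\qquad\text{and}\qquad\delta_0\le c\delta/K.$$

*Then there is a $(k,\epsilon,\delta)$-group private algorithm $\mathcal M$ on $n+K$ records such that*

$$\mathrm{TV}\big(\mathcal M(P^{n+K}),\mathcal A(P^n)\big)\le2\beta$$

*for every $P$ that is $(\lambda,\delta_0)$-outlier-free w.r.t. $\mathcal A$.*

**Remark.** The algorithm $\mathcal M$ does not depend on $P$. Every $P$ satisfies Definition 10 with $\lambda=\epsilon_0$. For constant $\epsilon$, this recovers the usual linear bound up to logarithms.

Before giving the proof, we show that a standard algorithm has $\lambda\ll\epsilon_0$.

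**Example 4** (Adaptive Noisy Sums)**.** In round $j=1,\dots,T$, the algorithm $\mathcal A$ uses its earlier outputs to choose a function $g_j:X\to\mathbb R^d$ with $\|g_j(x)\|\le1$ for all $x$. It then outputs $\sum_{x\in D}g_j(x)+N(0,\sigma^2I)$. Noisy gradient descent has this form, whether or not the loss is convex.

**Proposition 12.** *Let $\epsilon_0=C\sqrt{T\log(2/\delta_0)}/\sigma\le1$, where $C$ is a sufficiently large constant. Then $\mathcal A$ is $(\epsilon_0,\delta_0)$-differentially private. Suppose that every function $g$ that $\mathcal A$ may choose satisfies*

$$\mathbb E_P\exp\big(\langle u,g-\mathbb E_Pg\rangle/\tau\big)\le e\qquad\text{for all unit vectors }u.$$

*Then $P$ is $(O(\tau\epsilon_0+\epsilon_0^2),\delta_0)$-outlier-free w.r.t. $\mathcal A$.*

*Proof.* Differential privacy is standard [BS16]. Fix $D_0$ and $E$, and let $\ell=\log(e/P(E))$ and $h_j=g_j-\mathbb E_Pg_j$. Jensen's inequality gives $\|\mathbb E_{P_E}h_j\|\le\tau\ell$.

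Let $\nu$ be the output distribution when the last record's contribution in round $j$ is replaced by $\mathbb E_Pg_j$. Let $\sigma\xi_j$ be the noise in that round. The density of $\mathcal A(D_0,x)$ with respect to $\nu$ is $e^{G_x-V_x}$, where

$$G_x=\sum_j\frac{\langle h_j(x),\xi_j\rangle}\sigma,\qquad V_x=\sum_j\frac{\|h_j(x)\|^2}{2\sigma^2}.$$

Put $v=2\sqrt T/\sigma$ and $q=3+\log(1/\delta_0)$, so that $v\sqrt q=O(\epsilon_0/C)$. Each $h_j$ is determined before $\xi_j$ is drawn. Hence, under $\nu$, the variable $G_x$ is sub-Gaussian with parameter $v$. Likewise, $\mathbb E_{x\sim P_E}G_x$ is sub-Gaussian with parameter $v\min\{1,\tau\ell\}$.

The remainder $|e^{G_x-V_x}-1-G_x|$ is $O((G_x^2+v^2)e^{|G_x|})$, so its $L_q(\nu)$ norm is $O(qv^2)$. By Minkowski's inequality, the density $f$ of $\mathcal A(D_0,P_E)$ with respect to $\nu$ satisfies

$$\|f-1\|_q\le\kappa,\qquad\kappa=O\big(v\sqrt q\min\{1,\tau\ell\}+qv^2\big).$$

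For large $C$ we have $\kappa\le1/10$. Since $\mathbb E_\nu(|f-1|-e\kappa)_+\le\kappa e^{1-q}$, it follows that $\mathcal A(D_0,P_E)\approx_{2e\kappa,\,\delta_0/10}\nu$. Chaining this with the same statement for $E=X$ proves the proposition. □

For instance, suppose that the features are uniform on the unit sphere, and that each gradient is the feature vector times a scalar in $[-1,1]$. This covers generalized linear models with $1$-Lipschitz losses and arbitrary labels. Then $\tau=O(1/\sqrt d)$. For constant $\epsilon$, Theorem 11 applies with $\sigma=\tilde O(\sqrt T(\sqrt k+k/\sqrt d))$.

We now prove Theorem 11. The main lemma says that almost every group is indistinguishable from a group of fresh records. Its failure probability is small enough for a union bound over all groups.

As in Marton's method [Mar86], we condition on the bad event. The records are then drawn from a sequence of subpopulations. Outlier-freeness bounds the drift that this causes, and differential privacy bounds the fluctuations. For unconditioned records, the fluctuation bound is the perfect generalization property of [CLN+16, GKK+23].

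**Lemma 13.** *There is an absolute constant $c_1>0$ with the following property. Let $\mathcal A$ be $(\epsilon_0,\delta_0)$-differentially private, and let $P$ be $(\lambda,\delta_0)$-outlier-free w.r.t. $\mathcal A$. Let $D_0$ have size $n-r$, where $r\ge1$. Let $b\ge r$ and $\epsilon_1,\delta_1\in(0,1]$. Suppose that*

$$\epsilon_0\sqrt{r\log(2/\delta_1)}+\lambda b\le c_1\epsilon_1\qquad\text{and}\qquad\delta_0\le c_1\delta_1/r.$$

*Then $\mathcal A(D_0,x)\approx_{\epsilon_1,\delta_1}\mathcal A(D_0,P^r)$ with probability at least $1-e^{-b}$ over $x\sim P^r$.*

*Proof.* Suppose that the set $\mathrm{Bad}\subseteq X^r$ on which the conclusion fails has probability greater than $e^{-b}$. Let $\mu$ be $P^r$ conditioned on $\mathrm{Bad}$.

**Sampling from subpopulations.** Let $f_i$ be the conditional density under $\mu$ of $x_i$ given $x_{<i}$, with respect to $P$. For $i=1,\dots,r$, perform the following steps.

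1. Draw $u_i>0$ with density $u\mapsto P(f_i>u)$.
2. Set $E_i=\{f_i>u_i\}$.
3. Draw $x_i\sim P_{E_i}$.

The resulting vector $x$ has distribution $\mu$.

We bound the sizes of these sets by an entropy estimate of the kind used in channel simulation [HJMR10]. Compare the density of $u_i$ with the density $(1+u)^{-2}$. Nonnegativity of relative entropy gives

$$\mathbb E\log\frac1{P(E_i)}\le2\,\mathbb E\log(1+u_i)\le2\,\mathbb E\log(1+f_i(x_i))\le2\,\mathbb E\log f_i(x_i)+2.$$

The last step uses $\mathbb E[1/f_i(x_i)]\le1$. Moreover, $\prod_if_i(x_i)=1/P^r(\mathrm{Bad})\le e^b$.

With $\lambda_i=\lambda\log(e/P(E_i))$, we therefore have $\mathbb E\sum_i\lambda_i\le5\lambda b$. For small $c_1$, the event

$$\mathcal G=\Big\{\sum_i\lambda_i\le\epsilon_1/2\Big\}$$

has probability at least $1/2$.

**Following the output density.** Let $p_i$ be the density of $\mathcal A(D_0,x_{\le i},P^{r-i})$, and let $q_i$ be the density of $\mathcal A(D_0,x_{<i},P_{E_i},P^{r-i})$. Write $\mathbb E_i$ for the expectation given everything drawn before $x_i$, including $u_i$. Then $\mathbb E_ip_i=q_i$. The two hypotheses give

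$$q_i\approx_{\lambda_i,\delta_0}p_{i-1},\qquad p_i\approx_{\epsilon_0,\delta_0}q_i .$$

By clipping the likelihood ratios, we can write

$$q_i=e^{a_i}p_{i-1}+w_i',\qquad p_i=\phi_iq_i+w_i''.$$

All of these are functions of the output $y$. They satisfy $|a_i|\le\lambda_i$, $\ \phi_i\in[e^{-\epsilon_0},e^{\epsilon_0}]$, and $\|w_i'\|_1,\|w_i''\|_1\le2\delta_0$.

Set $\xi_i=\phi_i-\mathbb E_i\phi_i$. For each $y$, these are martingale differences with $|\xi_i|\le3\epsilon_0\le1/2$. Subtracting from the second identity its conditional expectation gives $p_i=(1+\xi_i)q_i+w_i''-\mathbb E_iw_i''$. Hence

$$p_i=e^{a_i}(1+\xi_i)\,p_{i-1}+w_i,\qquad\|w_i\|_1\le8\delta_0 .$$

Define

$$\Pi=\prod_i(1+\xi_i),\qquad W=\sum_i|w_i|\prod_{j>i}(1+\xi_j).$$

The martingale property gives $\mathbb E\|W\|_1\le8r\delta_0$. On $\mathcal G$, unrolling the recurrence gives

$$\big|p_r-e^{\sum_ia_i}\,\Pi\,p_0\big|\le2W,\qquad\Big|\sum_ia_i\Big|\le\epsilon_1/2.\tag{5}$$

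**Reaching a contradiction.** For small $c_1$ we have

$$\Big|\log\Pi-\sum_i\xi_i\Big|\le\sum_i\xi_i^2\le9r\epsilon_0^2\le\epsilon_1/4.$$

By Azuma's inequality, for every $y$,

$$\Pr\big[|\log\Pi|>\epsilon_1/2\big]\le\kappa:=2\exp\Big(-\frac{\epsilon_1^2}{288r\epsilon_0^2}\Big).$$

Also, $\mathbb E\Pi^2\le(1+9\epsilon_0^2)^r\le2$. On $\mathcal G$, (5) implies

$$(p_r-e^{\epsilon_1}p_0)_++(p_0-e^{\epsilon_1}p_r)_+\le8W+p_0\,(2\Pi+1)\,\mathbf 1\big[|\log\Pi|>\epsilon_1/2\big].$$

Let $\Delta$ be the integral of the left side over $y$. The density $p_0$ is not random, so Cauchy–Schwarz gives

$$\mathbb E[\Delta\,\mathbf 1_{\mathcal G}]\le64r\delta_0+2\sqrt{2\kappa}+\kappa<\delta_1/2$$

for small $c_1$. On the other hand, $x\in\mathrm{Bad}$ almost surely, so $\Delta>\delta_1$ almost surely. Since $\Pr[\mathcal G]\ge1/2$, this is a contradiction. □

It remains to obtain privacy on all inputs. We use a version of the deletion-based test of [KL23, GKK+23]. Call a data set of size at least $n$ *stable* if $\mathcal A(S)\approx_{\epsilon/4,\delta/4}\mathcal A(S')$ for all of its subsets $S,S'$ of size $n$.

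**Example 5** (The Group Private Algorithm)**.** On input $D$ of size $n+K$, the algorithm $\mathcal M$ finds a largest stable subset $F\subseteq D$ and sets $u(D)=|D|-|F|\le K$. It outputs $\bot$ if $u(D)+Lap(2k/\epsilon)>K/8$. Otherwise it runs $\mathcal A$ on a uniformly random subset of $F$ of size $n$.

**Lemma 14.** *For every $\mathcal A$, this algorithm is $(k,\epsilon,\delta)$-group private.*

*Proof.* Let $\mathrm{dist}(D,D')\le k$. A subset of a stable data set is stable if it has size at least $n$, and every data set of size $n$ is stable. Hence $|u(D)-u(D')|\le k$.

If both values exceed $K/4$, then each input passes the test with probability at most $e^{-\epsilon K/16k}\le\delta$, and we are done.

Otherwise both values are at most $K/4+k$. Since $K\ge6k$, the two stable sets satisfy

$$|F\cap F'|\ge n+K-k-u(D)-u(D')\ge n.$$

They therefore share a subset $S_0$ of size $n$. Both runs of $\mathcal A$ are $(\epsilon/4,\delta/4)$-close to $\mathcal A(S_0)$, so they are $(\epsilon/2,\delta)$-close to each other. The noisy test adds $\epsilon/2$. □

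*Proof of Theorem 11.* Privacy is Lemma 14. For accuracy, let $D\sim P^{n+K}$, and fix two distinct sets of $n$ positions. Condition on the records $D_0$ at their common positions. Each of the two sets contains $r\le K$ further independent records.

Apply Lemma 13 to each set, with $\epsilon_1=\epsilon/8$, $\delta_1=\delta/16$ and $b=3K\log(n+K)$. Except with probability $2e^{-b}$, both outputs are $(\epsilon_1,\delta_1)$-close to $\mathcal A(D_0,P^r)$. They are then $(\epsilon/4,\delta/4)$-close to each other.

There are at most $(n+K)^{2K}$ pairs of sets. Hence $D$ is stable except with probability $2(n+K)^{-K}\le\beta$.

When $D$ is stable, we have $F=D$, and the test fails with probability at most $\beta$. Thus, except with probability $2\beta$, $\mathcal M$ runs $\mathcal A$ on a uniformly random subset of $D$ of size $n$. Such a subset has distribution $P^n$. □
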